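\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}

\title{Residual spectrum with many lags:\\
The minimax detection rate under Gaussian white noise input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual spectrum measures the dependence between two time series that is carried by products of lagged values. We determine, up to constants, how weak this dependence can be and still be detected. We consider Volterra systems of fixed degree $d$ and memory $L$ with Gaussian white noise input, an unknown linear filter, an unknown noise variance, and $n\ge L(\log L)^3$ observations. For tests that remain valid under conditional heteroscedasticity, the smallest detectable share of variance is of order $\min(1,L^{d/2}/n)$. When the disturbance is independent of the input and has bounded kurtosis, it is of order $\min(1,L^{(d-\gamma)/2}/n)$, where $\gamma\in[0,4)$ is an explicit piecewise linear function of $d-\log n/\log L$. Thus independence brings no gain for quadratic systems, can bring a polynomial gain for every $d\ge3$, and never gains more than a factor of order $L^2$. The function $\gamma$ depends on the degree only through two changes, at $d=28$ and $d=53$. If repeated lags are excluded, the rate becomes $\min(1,L^{d/2}/n,\sqrt{L/n})$.
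\end{abstract}

\section{Introduction}

Two signals can be strongly dependent although their coherence vanishes at every frequency. This happens when one of them responds to products of past values of the other. Such interactions are of interest in the study of brain connectivity. They are also the subject of the classical identification of nonlinear systems by Gaussian white noise \citep{wiener58,ls65}.

A spectral measure of the contribution of a lagged process $X_1(t)X_1(t-u)$ was proposed by \citet{kedem75} and developed further by \citet{zk21}. \citet{goto23} extended it to any number of covariates under the name {\it residual spectrum}. Building on \citet{eichler08}, they constructed a consistent test of the hypothesis that this spectrum vanishes, and they applied it to fMRI data. Their theory concerns a fixed list of lags. However, a system of degree $d$ and memory $L$ has of order $L^d$ interaction terms, and an analyst rarely knows which are present. We ask how much any test can achieve when all of them are allowed.

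The answer depends on a point in the formulation of \citet{goto23}. Their model has an i.i.d.\ disturbance that is independent of the covariates, while they remark in their Section~5 that orthogonality suffices for their test. We determine the exact value of the stronger assumption. Let the input be Gaussian white noise, let $d$ be fixed, and let $n\ge L(\log L)^3$. The linear filter and the noise variance are unknown, and the noise has bounded kurtosis. We show that the smallest detectable share of variance has the order of the minimum of one and
\[
\begin{array}{ll}
L^{d/2}/n&\text{if the level must hold under conditional heteroscedasticity,}\\[2pt]
L^{(d-\gamma)/2}/n&\text{if the disturbance is independent of the input,}\\[2pt]
\min(L^{d/2}/n,\sqrt{L/n})&\text{if, in addition, no lag is repeated within a product.}
\end{array}
\]
The second line is our main result, and $\gamma\in[0,4)$ is given in \eqref{gamma}. For instance, a system of degree six needs a sample of order $L^3$ in the first setting and $L^2$ in the second. For large $d$, the order in the second setting is $L^{d/2-2+\eta_d}$, where $\eta_d$ is positive and of order $2^{-d/4}$.

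The closest earlier results concern linear regression with $p$ independent covariates and unknown noise variance. There the detection rate for dense signals is $\sqrt p/n$; see \citet{itv10}, \citet{dicker14}, and \citet{carpentier22}. The estimator of explained variance of \citet{kv18} also applies to polynomial features of independent observations, with error $\sqrt{p+n}/n$. With $p\asymp L^d$, these rates correspond to the first line above. Lower bounds for independent covariates do not transfer to lagged products, and our result shows that the barrier $n\asymp\sqrt p$ fails for them as soon as $d\ge3$. We know of no earlier determination of the rate for Gaussian polynomial regression of growing dimension and $d\ge3$.

Several ingredients come from earlier work. Reducing a testing problem to an extremal problem is standard; see, e.g., \citet{is09}. \citet{carpentier22} use quadratic statistics of residuals from an independent subsample. That high-degree components of a function on the sphere act like white noise is central to \citet{gmmm21}. \citet{joshi25} showed, for single-index models, that the norm of a Gaussian covariate is informative despite its concentration, and that spherical harmonics are the right basis for seeing this. Our main work is to find how well a polynomial system can conceal its dependence on that norm.

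The rest of the article has four sections. Section~\ref{sec2} states the testing problem. Section~\ref{sec3} introduces an extremal problem for sums of squares and gives its solution. Section~\ref{sec4} presents a test and the matching lower bounds. Section~\ref{sec5} lists values of the exponents. The proofs are collected in Appendix~\ref{appen}.

\section{Residual spectrum with many lags}\label{sec2}

Let $\x\sim N(0,\bm I_L)$ and write $\|g\|^2:=\E g(\x)^2$. Let $\cG_d$ be the space of polynomials on $\mathbb R^L$ of degree at most $d$ that are orthogonal to all affine functions. With $\x_t:=(X_1(t),\ldots,X_1(t-L+1))^\top$, we observe $(X_0(t),\x_t)$ for $t=1,\ldots,n$, where
\begin{equation}\label{model}
X_0(t)=\zeta+\bm\theta^\top\x_t+g(\x_t)+\epsilon(t).
\end{equation}
The parameters $\zeta\in\mathbb R$, $\bm\theta\in\mathbb R^L$, and $g\in\cG_d$ are unknown and unrestricted.

\begin{assumption}\label{as}\leavevmode
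\begin{enumerate}
\item[(A1)] The input $\{X_1(t)\}$ is i.i.d.\ standard normal.
\item[(A2)] We have $\epsilon(t)=\sigma e(t)$ with $\sigma>0$ unknown. The $e(t)$ are i.i.d.\ and independent of the input, with an unknown law of mean zero, variance one, and fourth moment at most a fixed $B\ge3$.
\item[(A3)] The degree $d\ge2$ is fixed, $L\ge\max(d,3)$, and $n\ge L(\log L)^3$.
\end{enumerate}
\end{assumption}

Each monomial in $\x_t$ is a time shift of a lagged process $X_1(t)X_1(t-u_1)\cdots X_1(t-u_k)$. Hence \eqref{model} has the form of model (1) of \citet{goto23}, with the centered lagged processes as covariates $X_2,\ldots,X_K$. The process $g(\x_t)$ is uncorrelated with the whole input. In their notation, its spectral density is therefore $f_{00}-f_{G_1G_1}-\sigma^2/(2\pi)$, the sum of the residual spectra $f_{G_jG_j}$ of order $j\ge2$. Here $f_{00}$ is the spectrum of $X_0$ and $f_{G_1G_1}$ is its linearly explained part. We measure the interaction by
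\[
\cR:=\frac{\int_{-\pi}^\pi\sum_{j\ge2}f_{G_jG_j}(\lambda)\,{\rm d}\lambda}
{\int_{-\pi}^\pi\{f_{00}(\lambda)-f_{G_1G_1}(\lambda)\}\,{\rm d}\lambda}
=\frac{\|g\|^2}{\|g\|^2+\sigma^2}.
\]
The null hypothesis $H_0:g=0$ states that all these residual spectra vanish.

Fix $\alpha\in(0,1/2)$. The {\it detection limit} $\cR^*$ is the infimum of those $r\in(0,1]$ for which some test has level $\alpha$ and has power at least $1-\alpha$ whenever $\cR\ge r$. Since $\cR<1$, the value $r=1$ always qualifies. We also consider two variants.
\begin{enumerate}
\item For $\cR^*_{\rm het}$, the level must also hold when $g=0$ and $\epsilon(t)=\sigma\varsigma(\x_t)e(t)$, for every measurable $\varsigma$ with $1\le\varsigma^2\le2$. The residual spectra vanish in this case too.
\item For $\cR^*_{\rm dist}$, power is required only when $g$ is a linear combination of products of distinct coordinates.
\end{enumerate}
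Throughout, $c$ and $C$ are positive constants that depend only on $(d,\alpha,B)$ and may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$.

\section{Harmonic decomposition}\label{sec3}

Put $s=s(\x):=|\x|^2/L$. Let $H_{\ell1},\ldots,H_{\ell N_\ell}$ be a basis of the homogeneous harmonic polynomials of degree $\ell$ that is orthonormal for the uniform law on the sphere $\{s=1\}$. Every polynomial of degree at most $d$ has a unique expansion
\[
g=\sum_{\ell=0}^dg_\ell,\qquad
g_\ell(\x)=\sum_{i=1}^{N_\ell}p_{\ell i}(s)H_{\ell i}(\x),\qquad
\deg p_{\ell i}\le\frac{d-\ell}2
\]
\citep[Chapter 2]{ah12}. Let $\cU_\ell$ be the space of all such $g_\ell$, so that $\dim\cU_\ell\le CL^\ell$. These spaces are orthogonal conditionally on $s$. If $g\in\cG_d$, then every $g_\ell$ lies in $\cG_d$. Moreover,
\begin{equation}\label{profile}
V_\ell(s):=\E[g_\ell(\x)^2\mid s]=s^\ell\sum_ip_{\ell i}(s)^2.
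\end{equation}

A {\it profile} is a family $(V_2,\ldots,V_d)$ of the form \eqref{profile}, with any finite number of squares of polynomials of degree at most $(d-\ell)/2$. We write $V:=\sum_{\ell=2}^dV_\ell$. An interaction can be noticed through the correlation of $X_0(t)$ with some $\cU_\ell$. It can also be noticed through the dependence of $X_0(t)^2$ on the input energy $s(\x_t)$. We call a profile {\it admissible} if it is small in both respects, namely
\[
\E V_\ell\le L^{\ell/2}/n\quad(2\le\ell\le d)\qquad\text{and}\qquad\Var\,V\le1/n.
\]
Let $\Theta$ be the supremum of $\E V$ over admissible profiles.

\begin{ex}[harmonic systems]
The profile $V=V_d=\rho s^d$ has standard deviation of order $\rho/\sqrt L$. It is admissible up to $\rho\asymp\min(L^{d/2}/n,\sqrt{L/n})$.
\end{ex}

\begin{ex}[cancellation]
Let $d=4$ and $L\le n\le L^2$. Take $V_4=\rho s^4$ and $V_2=a s^2\{1-2\rho(s-1)/a\}^2$ with $a=cL/n$. In the expansion of $V$ at $s=1$, the terms $\pm4\rho(s-1)$ cancel, at the price of a term $4\rho^2(s-1)^2/a$. This profile is admissible up to the larger value $\rho\asymp Ln^{-3/4}$.
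\end{ex}

How often such a cancellation can be repeated is an algebraic question. For $w\in\{2,3\}$, let $\cK_w$ be the convex cone generated by the polynomials $u^{2a}q(u)$, where $a\ge0$ is an integer, $\deg q\le w$, and $q$ is either $p^2$ or $(1+u)p^2$ for a real polynomial $p$. Set
\[
A_2:=\begin{cases}3,&d\le52,\\4,&d\ge53,\end{cases}\qquad
A_3:=\begin{cases}3,&d\le27,\\4,&d\ge28.\end{cases}
\]
The next lemma gives the order to which $(1+u)^d$ can be matched within $\cK_w$.

\begin{lem}\label{cone}
Let $d\ge8$, $w\in\{2,3\}$, and $A=A_w$.
\begin{enumerate}
\item[(i)] There are $F\in\cK_w$ and $\beta>0$ such that $(1+u)^d-F(u)-\beta u^{2A-2}$ is divisible by $u^{2A-1}$.
\item[(ii)] There is a linear functional $\Lambda$ on polynomials such that $\Lambda(u^k)=0$ for $k>2A$, $\Lambda\ge0$ on $\cK_w$, and $\Lambda((1+u)^d)<0$.
\end{enumerate}
\end{lem}

Let $\psi$ equal $4$ on $(-\infty,0]$ and interpolate linearly between the values $\psi(2i)=2^{2-i}$, $i=0,1,\ldots$. Define $D:=d-\log n/\log L$, so that $L^D=L^d/n$. Put
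\begin{equation}\label{gamma}
\gamma=\gamma_d(D):=\max\Big\{0,\ \min\big(D-1,\tfrac D2,2\big),\ \min\big(3,4-\psi(D-2A_2)\big),\ 4-\psi(D-2A_3)\Big\}
\end{equation}
and
\[
r_n:=L^{(d-\gamma)/2}/n.
\]

\begin{theorem}\label{extremal}
For $d\ge2$ and $n\ge L\ge3$, we have $\Theta\asymp r_n$, with constants that depend only on $d$.
\end{theorem}

\section{Optimal test for the existence of the residual spectrum}\label{sec4}

Let $m:=\lfloor n/8\rfloor$ and $I_i:=\{2(i-1)m+1,\ldots,2(i-1)m+m\}$ for $i=1,\ldots,4$. When $m\ge L$, windows $\x_t$ from different blocks are disjoint. For $i=1,2$, regress $X_0(t)$ on $(1,\x_t)$ by least squares over $I_i$, and let $R^{(i)}_t$ be the residual of this fit at time $t$. Put $\hat\sigma^2:=m^{-1}\sum_{t\in I_1}(R^{(1)}_t)^2$.

Let $\Pi_\ell(\x,\y):=\sum_i\varphi_i(\x)\varphi_i(\y)$ for an orthonormal basis $(\varphi_i)$ of $\cU_\ell\cap\cG_d$. Let $1,h_1,\ldots,h_d$ be the orthonormal polynomials in $s$ of degrees $0,\ldots,d$, regarded as functions of $\x$. For an orthonormal basis $(\phi_i)$ of $\cU_0\oplus\cU_1$, let
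\[
\Gamma_k(\x,\y):=\sum_{i,i'}\E[h_k\phi_i\phi_{i'}]\,\phi_i(\x)\phi_{i'}(\y).
\]
For $0\le\ell\le d$ and $1\le k\le d$, our statistics are
\begin{align*}
T_\ell&:=\frac1{m^2}\sum_{t\in I_3}\sum_{t'\in I_4}R^{(1)}_tR^{(2)}_{t'}\,\Pi_\ell(\x_t,\x_{t'}),\\
W_k&:=\frac1m\sum_{t\in I_3}\big(R^{(1)}_tR^{(2)}_t-R^{(1)}_{t+2m}R^{(2)}_{t+2m}\big)h_k(\x_t)
-\frac1{m^2}\sum_{t\in I_3}\sum_{t'\in I_4}R^{(1)}_tR^{(2)}_{t'}\,\Gamma_k(\x_t,\x_{t'}).
\end{align*}
The sum of the $T_\ell$ estimates the integrated residual spectrum, and $W_k$ estimates $\E[Vh_k]$. The double sum in $W_k$ removes the bias caused by estimating the linear filter. The test rejects $H_0$ if
\begin{equation}\label{test}
\max_{0\le\ell\le d}nL^{-\ell/2}|T_\ell|>z\hat\sigma^2
\qquad\text{or}\qquad
\max_{1\le k\le d}\sqrt n\,|W_k|>z\hat\sigma^2.
\end{equation}

\begin{theorem}\label{upper}
Suppose Assumption~\ref{as}. There are constants $z$, $n_0$, and $C$, depending only on $(d,\alpha,B)$, such that for $n\ge n_0$ the test \eqref{test} has level $\alpha$ and has power at least $1-\alpha$ whenever $\cR\ge Cr_n$.
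\end{theorem}

No test improves on this by more than a constant.

\begin{theorem}\label{lower}
Suppose Assumption~\ref{as}. There is $c>0$ such that no test of level $\alpha$ has power at least $1-\alpha$ against all alternatives with $\cR\ge c\min(1,r_n)$. This holds even if it is known that $\zeta=0$, $\bm\theta=0$, and the disturbance is Gaussian. Consequently,
\[
\cR^*\asymp\min\Big(1,\frac{L^{(d-\gamma_d(D))/2}}n\Big).
\]
\end{theorem}

The two variants have simpler rates.

\begin{theorem}\label{variants}
Under Assumption~\ref{as},
\[
\cR^*_{\rm het}\asymp\min\Big(1,\frac{L^{d/2}}n\Big)
\qquad\text{and}\qquad
\cR^*_{\rm dist}\asymp\min\Big(1,\frac{L^{d/2}}n,\sqrt{\frac Ln}\Big).
\]
For $n\ge n_0$, the first rate is attained by the first rule in \eqref{test} alone, and the second by the full test.
\end{theorem}

\begin{rem}
For $d=2$ we have $D\le1$ and $\gamma=0$, and the three rates agree. In general, $\cR^*_{\rm het}/\cR^*\le CL^{\gamma/2}\le CL^2$. Products with a repeated lag, such as $X_1(t)^2X_1(t-1)$, form a fraction $O(1/L)$ of all terms. Yet without them the detection limit is at most $C\sqrt{L/n}$ for every degree.
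\end{rem}

\begin{rem}
The lower bounds apply to every test of level $\alpha$, including tests based on kernel spectral estimates with data-driven lags. They also hold over any class of inputs that contains (A1). The upper bounds use the known law of the input. We do not analyze the statistic of \citet{goto23} itself for growing $L$.
\end{rem}

\section{Values of the exponents}\label{sec5}

Table~\ref{tab} evaluates \eqref{gamma}. The function is linear between consecutive columns. Beyond the last column, $4-\gamma_d(D)$ is halved whenever $D$ increases by two.

\begin{table}[ht]
\centering
\caption{The exponent $\gamma_d(D)$. Only values $D\le d-1$ occur.}\label{tab}
\begin{tabular}{c|cccccccc}
$D$&$\le1$&2&4&8&10&12&14&16\\\hline
$d\le27$&0&1&2&2&3&$7/2$&$15/4$&$31/8$\\
$28\le d\le52$&0&1&2&2&3&3&$7/2$&$15/4$\\
$d\ge53$&0&1&2&2&2&3&$7/2$&$15/4$
\end{tabular}
\end{table}

For $n=L^\nu$, the exponent of $L$ in $r_n$ is $\{d-\gamma_d(d-\nu)\}/2-\nu$. Its slope in $\nu$ lies in $[-1,-1/2]$, so it has a unique zero $\nu_d$. Under Assumption~\ref{as}, it follows that $\cR^*\to0$ if and only if $n/L^{\nu_d}\to\infty$. From the table,
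\[
\nu_2=1,\qquad \nu_d=\frac d3\ \ (3\le d\le6),\qquad
\nu_d=\frac d2-1\ \ (6\le d\le14),\qquad \nu_d=\frac{d+4}3\ \ (14\le d\le17).
\]
In general, $\nu_d-(d/2-2)=\{4-\gamma_d(D)\}/2$ at a point $D\in[d/2,d/2+2]$. This quantity lies between two positive absolute multiples of $2^{-d/4}$. The corresponding exponent for $\cR^*_{\rm het}$ is $d/2$.

\appendix
\section{Proofs}\label{appen}

We use two known facts about a nonzero polynomial $Y$ of degree at most $k$ in any number of independent standard normal variables. The first is hypercontractivity \citep[Theorem 5.10]{janson97}:
\begin{equation}\label{hyp}
\|Y\|_q\le(q-1)^{k/2}\|Y\|_2\qquad(q\ge2).
\end{equation}
The second is the inequality of \citet[Theorem 8]{cw01}:
\begin{equation}\label{cw}
{\rm P}(|Y|\le\eta\|Y\|_2)\le Ck\,\eta^{1/k}\qquad(\eta>0).
\end{equation}
The definition of $\psi$ gives
\begin{equation}\label{psi}
\psi(y)=\max\{4-y,\ \psi(y-2)/2\}\qquad(y\ge0).
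\end{equation}
If $n\ge L$, then $D\le d-1$, and so $\gamma\le\max(0,D-1)\le d-2$ and $r_n\ge L/n$.

\subsection{Proof of Lemma \ref{cone}}

For an integer $N$, set $\beta_0:=1$, $v_a:=2\beta_a/\binom N{2a+1}$, and $\beta_{a+1}:=\binom N{2a+2}-\beta_a/v_a^2$. Completing squares $i$ times gives
\begin{equation}\label{squares}
(1+u)^N=\sum_{a<i}\beta_au^{2a}(1+u/v_a)^2+\beta_iu^{2i}+\sum_{k>2i}\binom Nku^k.
\end{equation}
We use this for $i=2$, $N\ge7$ and for $i=3$, $N\ge8$. The recursion yields
\begin{gather*}
v_0=\frac2N,\qquad\beta_1=\frac{N(N-2)}4,\qquad v_1=\frac3{N-1},\qquad
\beta_2=\binom N5\frac{5(N-7)}{3(N-3)(N-4)},\\
v_2=\frac{10(N-7)}{3(N-3)(N-4)},\qquad
\beta_3=\binom N5\frac{N^2-57N+242}{60(N-7)}.
\end{gather*}
For $N\ge8$, we have $\beta_2>0$ and $v_0,v_1,v_2\in(0,1)$. Moreover, $\beta_3<0$ for $8\le N\le52$ and $\beta_3>0$ for $N\ge53$.

First take $N=d$. Then \eqref{squares} proves (i) whenever $A=3$, and also for $w=2$, $d\ge53$. For $w=2$ and $d\le52$, define $\Lambda(1):=1$,
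\[
\Lambda(u^{2a+1}):=-v_a\Lambda(u^{2a}),\qquad\Lambda(u^{2a+2}):=v_a^2\Lambda(u^{2a})\qquad(a=0,1,2),
\]
and $\Lambda(u^k):=0$ for $k>6$. On a generator $u^{2a}q$ of $\cK_2$, this functional equals $\Lambda(u^{2a})q(-v_a)$ if $a\le2$, $\Lambda(u^6)q(0)$ if $a=3$, and zero otherwise. These values are nonnegative, and $\Lambda((1+u)^d)=\beta_3\Lambda(u^6)<0$. This proves (ii) in this case.

From now on take $N=d-1$, so that $0<v_0=2/(d-1)<v_1=3/(d-2)<1$. Multiplying \eqref{squares} with $i=2$ by $1+u$ gives
\begin{equation}\label{cubic}
(1+u)^d=(1+u)\Big(1+\frac u{v_0}\Big)^2+\beta_1u^2(1+u)\Big(1+\frac u{v_1}\Big)^2
+\binom{d-1}5u^4q_*(u)+\sum_{k\ge7}\binom dku^k,
\end{equation}
where
\[
q_*(u):=\kappa+(1+\kappa)u+\frac d6u^2,\qquad\kappa:=\frac{5(d-8)}{3(d-4)(d-5)}.
\]
For $d\ge9$, the polynomial $q_*$ is a square plus $\{d/6-(1+\kappa)^2/(4\kappa)\}u^2$. The last coefficient has the sign of
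\[
10d(d-4)(d-5)(d-8)-(3d^2-22d+20)^2=d^2(d^2-38d+316)-720d-400.
\]
For $d\ge28$ this is at least $36d^2-720d-400>0$. This proves the remaining case of (i).

For (ii) with $w=3$, put $\Lambda(u^k):=(-v_1)^k$ for $2\le k\le2A$ and $\Lambda(u^k):=0$ for $k>2A$. On polynomials $q$ of degree at most three, put
\[
\Lambda(q):=\frac{v_1^2(1-v_1)}{v_0^2(1-v_0)}\,q(-v_0)+\frac{v_1^2(v_1-v_0)}{1-v_0}\,q(-1).
\]
The two definitions agree on $u^2$ and $u^3$. In a generator $u^{2a}q$ of $\cK_3$, the factor $q$ is nonnegative on $[-1,\infty)$ and its coefficient $q_3$ of $u^3$ is nonnegative. Hence $\Lambda(q)\ge0$. Furthermore, $v_1^{-2a}\Lambda(u^{2a}q)$ equals $q(-v_1)$ for $1\le a\le A-2$, equals $q(-v_1)+q_3v_1^3$ for $a=A-1$, and equals $q(0)$ for $a=A$. Thus $\Lambda\ge0$ on $\cK_3$.

The functional annihilates the first two terms of \eqref{cubic}, and
\[
q_*(-v_1)=\frac{d^2-28d+16}{6(d-2)^2(d-4)}.
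\]
This is negative for $8\le d\le27$, which settles $A=3$. For $A=4$, we use $d^2-28d+16\le(d-4)(d-6)$ and $(d-7)v_1\le3$ to obtain
\[
\frac{\Lambda((1+u)^d)}{\binom{d-1}5v_1^4}
=q_*(-v_1)-\frac{d(d-6)}{42}v_1^3\Big(1-\frac{(d-7)v_1}8\Big)
\le\frac{d-6}{(d-2)^2}\Big(\frac16-\frac{45}{112}\Big)<0.
\]
Since $\cK_2\subset\cK_3$, the same functional serves for $w=2$ and $d\ge53$.\qed

\subsection{Proof of Theorem \ref{extremal}}

{\it Step 1: change of variables.} Put $\delta:=L^{-1/2}$ and $u:=(1-s)/s$, so that $1+u=1/s$. The functions $s^Ju^a$, $0\le a\le J$, form a basis of the polynomials in $s$ of degree at most $J$. For $0\le\ell,J\le d$,
\begin{equation}\label{norm}
\E\Big[s^\ell\Big(\sum_{a=0}^Jc_as^Ju^a\Big)^2\Big]\asymp\sum_{a=0}^Jc_a^2\delta^{2a}.
\end{equation}
Indeed, the Gram matrix of the functions $s^{\ell/2+J}(u/\delta)^a$ is positive definite for each $L$. As $L\to\infty$, it converges to the Gram matrix of $1,Z,\ldots,Z^J$ with $Z\sim N(0,2)$, which is also positive definite.

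For $j\ge0$, write $j=2J+\iota$ with $\iota\in\{0,1\}$. For any $\rho>0$, the profiles are exactly the families
\[
V_{d-j}=\rho s^dP_j(u),\qquad P_j(u)=(1+u)^\iota\sum_{a,b=0}^JQ^j_{ab}u^{a+b}\qquad(0\le j\le d-2),
\]
with positive semidefinite matrices $Q^j$. Entries outside the range $0\le a,b\le J$ are read as zero. Define $\Delta_k$ by
\begin{equation}\label{identity}
(1+u)^d=\sum_jP_j(u)+\sum_k\Delta_ku^k.
\end{equation}
Since $\rho-V=\rho s^d\sum_k\Delta_ku^k$, \eqref{norm} gives
\[
\E V_{d-j}\asymp\rho\sum_aQ^j_{aa}\delta^{2a},\qquad
\|V-\rho\|\asymp\rho\max_k|\Delta_k|\delta^k.
\]
Also $L^{(d-j)/2}/n=r_n\delta^{j-\gamma}$ and $n^{-1/2}=r_n\delta^{D-\gamma}$. We are led to the system
\begin{equation}\label{system}
Q^j_{aa}\le\varepsilon\delta^{j-2a-\gamma},\qquad|\Delta_k|\le\varepsilon\delta^{D-k-\gamma}\qquad\text{for all }j,a,k.
\end{equation}
An admissible profile with $\rho:=\E V\ge Mr_n$ solves \eqref{system} with $\varepsilon=C/M$. Conversely, take a solution with $\varepsilon=C$ and $\Delta_0=0$, and let $\rho=cr_n$ with $c$ small. The resulting profile is admissible, and $\E V\ge c'\rho$ because $\sum_jQ^j_{00}=1$.

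\medskip
{\it Step 2: the upper bound.} If $\gamma=0$, then $\Theta\le\sum_\ell L^{\ell/2}/n\le Cr_n$. Let $\gamma>0$, and suppose that \eqref{system} holds with $\varepsilon\le1$. By Step 1, it suffices to show that $\varepsilon\ge c$.

Put $\tau:=\delta^{4-\gamma}\le1$, $M_a:=\sum_jQ^j_{aa}$, and $\bar M_a:=1+\max_{b\le a}M_b$. We use $|Q^j_{ab}|^2\le Q^j_{aa}Q^j_{bb}$ repeatedly. A nonzero entry with $a\le b$ has $j\ge2b+\iota$. Therefore
\begin{equation}\label{far}
|Q^j_{ab}|\le\varepsilon\ \text{ if }b-a+\iota\ge4,\qquad
|Q^j_{ab}|\le\sqrt{\varepsilon\tau M_b}\ \text{ if }b-a\ge2.
\end{equation}
Compare the coefficients of $u^{2a}$ in \eqref{identity}. The only off-diagonal entries not covered by the first bound in \eqref{far} are $Q^j_{a-1,a+1}$ and $Q^j_{a-1,a}$. Hence
\[
M_a\le C\big(1+\tau\delta^{D-2a-4}+\sqrt{\tau M_{a+1}}+\sqrt{M_{a-1}M_a}\big).
\]
The last term contributes at most $M_a/2+CM_{a-1}$. Induction on $a$ then gives
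\[
\bar M_a\le C\big(1+\tau\delta^{D-2a-4}+\sqrt{\tau\bar M_{a+1}}\big),
\]
because the right side is nondecreasing in $a$. We claim that
\begin{equation}\label{Mbound}
\bar M_a\le C\big(1+\tau\delta^{-\psi(D-2a)}\big).
\end{equation}
For $2a\ge D$, this follows from $M_b\le C\delta^{-\gamma}=C\tau\delta^{-4}$. For $2a<D$, it follows from the previous display and \eqref{psi} by downward induction.

Suppose first that $\gamma=\min(D-1,D/2,2)$. Then $|\Delta_0|,|\Delta_1|\le\varepsilon$. We also have $2\gamma+\psi(D-2)\le6$, as one checks separately for $D\le2$, $2\le D\le4$, and $D\ge4$. Thus $\delta^{2-\gamma}M_1\le C$ by \eqref{Mbound}. Subtracting the constant coefficient in \eqref{identity} from the linear one yields
\[
d-1\le2\sum_{j\ge2}Q^j_{01}+2\varepsilon\le C\sqrt{\varepsilon\delta^{2-\gamma}M_1}+2\varepsilon\le C\sqrt\varepsilon.
\]
Hence $\varepsilon\ge c$.

Otherwise, $\gamma=\min\{w+1,4-\psi(y)\}$ for some $w\in\{2,3\}$, where $A:=A_w$ and $y:=D-2A$. Since $\gamma>0$, we have $y>0$, so that $D>6$ and $d\ge8$. By \eqref{psi}, $\gamma\le y$, and thus $|\Delta_k|\le\varepsilon$ for $k\le2A$. Moreover, $\tau\le\delta^{\psi(y)}$ and $\psi(y-2)\le2\psi(y)$. So \eqref{Mbound} gives
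\[
\bar M_A\le C\qquad\text{and}\qquad\tau M_{A+1}\le C.
\]
In each $Q^j$, replace by zeros the rows and columns whose index $a$ satisfies $j-2a\ge w+1$. What remains is positive semidefinite, and its polynomial belongs to $\cK_w$.

Consider a removed entry $Q^j_{ab}$ with $a\le b$ and $a+b\le2A$. Here $Q^j_{aa}\le\varepsilon$, since $\gamma\le w+1$. If $b\le A$, it follows that $|Q^j_{ab}|\le C\sqrt\varepsilon$. If $b=A+1$, then $b-a\ge2$, and if $b\ge A+2$, then $b-a\ge4$. In both cases \eqref{far} gives the same bound. Applying the functional of Lemma~\ref{cone}(ii) to \eqref{identity}, we obtain
\[
0>\Lambda((1+u)^d)\ge-C\sqrt\varepsilon.
\]
The middle term depends only on $d$ and $w$, so $\varepsilon\ge c$.

\medskip
{\it Step 3: the lower bound.} We solve \eqref{system} with $\varepsilon=C$ and $\Delta_0=0$. Polynomials $P_j$ that are not specified are zero.

If $D\le2$, then $\gamma=\max(0,D-1)$, and $P_0=1$ is a solution.

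If $2<D\le4$, then $d\ge4$ and $\gamma=D/2$. With $\vartheta:=\delta^{2-\gamma}\le1$, take
\[
P_0=1-\vartheta,\qquad P_2=\vartheta\Big(1+\frac{du}{2\vartheta}\Big)^2.
\]
Then $\Delta_0=\Delta_1=0$ and $Q^2_{00}=\delta^{2-\gamma}$. The entry $Q^2_{11}$ and the remaining $|\Delta_k|$ are at most $C/\vartheta=C\delta^{D-2-\gamma}\le C\delta^{-\gamma}$. So \eqref{system} holds.

Let $D>4$. There is a pair $(w,A)$ for which
\[
\gamma=\max\{w,\,4-\psi(D-2A)\}
\]
and the conclusion of Lemma~\ref{cone}(i) holds. For $D\le6$, take $(w,A)=(2,2)$, $F=(1+du/2)^2$, and $\beta=d(d-2)/4$. For $D>6$, we have $d\ge8$. Since $A_2\le A_3$, formula \eqref{gamma} then reads $\gamma=\min_{w\in\{2,3\}}\max\{w,4-\psi(D-2A_w)\}$, and we take a minimizing $w$.

Remove each odd term $c_{2a+1}u^{2a+1}$ of $(1+u)^d-F$ by subtracting $\frac\beta2u^{2a}(1+c_{2a+1}u/\beta)^2\in\cK_2$. This gives
\[
(1+u)^d=F_1(u)+\beta'u^{2A-2}+\sum_{a\ge A}c'_au^{2a},\qquad F_1\in\cK_w,\quad\beta'>0,
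\]
where the sum is finite and all terms depend only on $(d,w,A)$.

Put $y:=D-2A$ and $i^*:=\max(0,\lfloor y/2\rfloor)$, so that $\psi(y)=2^{-i^*}\min(4,4-y+2i^*)$. Now $\tau=\delta^{4-\gamma}$ satisfies $\delta^{\psi(y)}\le\tau\le1$. Define
\[
\tau':=\tau\min(1,\beta'),\qquad\mu_0:=1+\max_a|c'_a|,\qquad\mu_{i+1}:=\mu_i^2/\tau'.
\]
The sequence $\mu_i=\tau'(\mu_0/\tau')^{2^i}$ is nondecreasing, and
\begin{equation}\label{mu}
\mu_{i^*}\le C\tau^{1-2^{i^*}}\le C\min\big(\delta^{-\gamma},\ \delta^{D-2(A+i^*)-\gamma}\big).
\end{equation}
For $0\le i<i^*$, consider the squares
\[
S_i:=\tau'u^{2(A+i-1)}(1-\mu_iu^2/\tau')^2
=\tau'u^{2(A+i-1)}-2\mu_iu^{2(A+i)}+\mu_{i+1}u^{2(A+i+1)}.
\]
The polynomial $F_2:=(1+u)^d-F_1-\sum_iS_i$ is even and divisible by $u^{2A-2}$. Its coefficients are at most $C\mu_{i^*}$ in absolute value. The coefficient of $u^{2A-2}$ is at least $\beta'-\tau'\ge0$. For $0\le i<i^*$, that of $u^{2(A+i)}$ is at least $c'_{A+i}+\mu_i-\tau'\ge0$.

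Take the generators making up $F_1$, the squares $S_i$, and the monomials of $F_2$ of degree less than $2(A+i^*)$. Assign each to the $P_j$ whose index is its degree. The rest of $F_2$ forms $\sum_k\Delta_ku^k$. The generators satisfy \eqref{system} with $\varepsilon=C$, since their nonzero diagonal entries have $j-2a\le w\le\gamma$. The square $S_i$ has the diagonal entry $\tau'\le\delta^{4-\gamma}$ at $j-2a=4$ and the entry $\mu_{i+1}\le C\delta^{-\gamma}$ at $j-2a=0$. The monomials and the $\Delta_k$ satisfy \eqref{system} by \eqref{mu}.

This construction may use indices $j\ge d-1$. For such $j$, the coefficient of $u^k$ in $P_j$ is at most $C\delta^{j-k-\gamma}\le C\delta^{D-k-\gamma}$ in absolute value. We can therefore move $P_j$ into $\sum_k\Delta_ku^k$. Only summands of degree at most three have a constant term, and $d-1>4$. So $\Delta_0=0$ is preserved.\qed

\subsection{Proof of Theorem \ref{upper}}

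By (A3), $L(\log L)^2/n\to0$ as $n\to\infty$, uniformly in $L$. We may thus assume that $m>L$ and that $L(\log L)^2/m$ is as small as we wish.

\medskip
{\it Step 1: the design.} Let $\bm Z_i$ have rows $(1,\x_t^\top)$, $t\in I_i$. We show that
\begin{equation}\label{gram}
\E\|m^{-1}\bm Z_i^\top\bm Z_i-\bm I\|_{\rm op}\le C\sqrt{L/m}\,\log L.
\end{equation}
Since $\E|m^{-1}\sum_{t\in I_i}\x_t|^2=L/m$, it suffices to treat the matrix $\bm X$ with rows $\x_t^\top$. Arrange its $m':=m+L-1$ inputs on a circle, and let $\bm X'$ consist of the $L-1$ windows that wrap around. Then $\bm X'$ is a Toeplitz matrix whose diagonals are independent standard normal variables. The matrix $\bm Y:=\bm X^\top\bm X+\bm X'^\top\bm X'-m'\bm I$ is symmetric Toeplitz. Its $L$ defining entries are centered, uncorrelated quadratic polynomials of variance at most $2m'$.

A Toeplitz matrix with at most $L$ rows and columns embeds in a circulant of order $2L$. Its norm is thus bounded by the largest modulus of $2L$ trigonometric sums of its diagonals. By \eqref{hyp} with $q=2\log L$, we get $\E\|\bm X'\|_{\rm op}^2\le CL\log L$ and $\E\|\bm Y\|_{\rm op}\le C\sqrt{mL}\log L$. This proves \eqref{gram}. Hence, with probability at least $1-\alpha/3$, all four matrices $m^{-1}\bm Z_i^\top\bm Z_i$ have their eigenvalues in $[1/2,2]$. Call this event $\Omega$.

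\medskip
{\it Step 2: the level.} Let $g=0$, and condition on an input in $\Omega$. Write $\bm\epsilon_i$ for the vector of disturbances on $I_i$. The residuals of fit $i\in\{1,2\}$ on block $j\in\{3,4\}$ are
\[
\bm\epsilon_j-\bm Z_j(\bm Z_i^\top\bm Z_i)^{-1}\bm Z_i^\top\bm\epsilon_i,
\]
and the matrix acting on $\bm\epsilon_i$ has norm at most two. For $t,t'\in I_3\cup I_4$, the conditional mean of $R^{(1)}_tR^{(2)}_{t'}$ is $\sigma^2\bm1\{t=t'\}$.

Each statistic has the form $\sum_{t,t'}M_{tt'}R^{(1)}_tR^{(2)}_{t'}$, where $\bm M$ depends only on the input and has trace zero. Its conditional mean is therefore zero. It is a quadratic form in independent disturbances, with a matrix of Frobenius norm at most $C\|\bm M\|_F$. So its conditional variance is at most $C\sigma^4\|\bm M\|_F^2$.

For $T_\ell$, we have $\E\|\bm M\|_F^2\le m^{-2}\dim\cU_\ell\le CL^\ell/n^2$. The matrix $(\E[h_k\phi_i\phi_{i'}])$ has at most $CL$ rows, and its operator norm is at most $C$ by H\"older's inequality and \eqref{hyp}. Thus, for $W_k$, we have $\E\|\bm M\|_F^2\le2/m+CL/m^2\le C/n$.

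Finally, $m\hat\sigma^2$ equals $|\bm\epsilon_1|^2$ minus the squared norm of a projection of $\bm\epsilon_1$ of rank at most $L+1$. By the inequalities of Chebyshev and Markov, $\hat\sigma^2\ge\sigma^2/2$ with probability at least $1-CL/m\ge1-\alpha/3$. Chebyshev's inequality now gives level $\alpha$ for a sufficiently large constant $z$.

\medskip
{\it Step 3: the power.} Put $\bar\sigma^2:=\|g\|^2+\sigma^2$. Let $\mathcal F$ be generated by all disturbances and by the windows in $I_1\cup I_2$. Then $R^{(i)}_t=f_i(\x_t)+\epsilon(t)$, where $f_i-g$ is an $\mathcal F$-measurable affine function. Given $\mathcal F$, the windows in $I_3$ are independent of those in $I_4$. Since $\cU_\ell\cap\cG_d$ is orthogonal to affine functions,
\[
\E[T_\ell\mid\mathcal F]=\|g_\ell\|^2.
\]
Let $\pi$ be the projection onto $\cU_0\oplus\cU_1$, let $\bar\epsilon_j$ be the average disturbance on $I_j$, and let $\E_{\x}$ denote integration over $\x$ alone. The function $h_k$ is radial and centered, so $\E_{\x}[f_ih_k]=\E_{\x}[(\pi f_i)h_k]=\E[gh_k]$. The two terms of $W_k$ thus have conditional means
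\[
\E_{\x}[f_1f_2h_k]+2\bar\epsilon_3\E[gh_k]\qquad\text{and}\qquad
\E_{\x}[(\pi f_1)(\pi f_2)h_k]+(\bar\epsilon_3+\bar\epsilon_4)\E[gh_k].
\]
Both $f_1-\pi f_1$ and $f_2-\pi f_2$ equal $\sum_{\ell\ge2}g_\ell$. By the orthogonality of the $\cU_\ell$ given $s$,
\[
\E[W_k\mid\mathcal F]=\E[Vh_k]+(\bar\epsilon_3-\bar\epsilon_4)\E[gh_k].
\]
We have $|\E[gh_k]|\le\|g\|$ and $m\hat\sigma^2\le\sum_{t\in I_1}\{g(\x_t)+\epsilon(t)\}^2$. Hence there is an event in $\mathcal F$, of probability at least $1-\alpha/2$, on which
\[
\hat\sigma^2\le C\bar\sigma^2\qquad\text{and}\qquad
|\E[W_k\mid\mathcal F]-\E[Vh_k]|\le C\bar\sigma^2/\sqrt n\quad(1\le k\le d).
\]

Suppose that, for a large constant $M$,
\begin{equation}\label{visible}
\|g_\ell\|^2\ge M\bar\sigma^2L^{\ell/2}/n\ \text{ for some }\ell,
\qquad\text{or}\qquad\Var\,V\ge M^2\bar\sigma^4/n.
\end{equation}
Since $V$ has degree at most $d$ in $s$, we have $\Var\,V=\sum_{k=1}^d\E[Vh_k]^2$. So, on the above event, the absolute conditional mean of one statistic is at least $cM$ times its threshold in \eqref{test}. Given $\mathcal F$, this statistic is a polynomial of degree at most $4d$ in independent standard normal variables, and the threshold is fixed. By \eqref{cw}, the conditional probability of acceptance is at most $CM^{-1/(4d)}\le\alpha/2$. Thus the power is at least $1-\alpha$ under \eqref{visible}.

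If \eqref{visible} fails, the profile of $g$ divided by $M\bar\sigma^2$ is admissible. Theorem~\ref{extremal} and $r_n\ge L/n$ then give
\[
\cR=\|g\|^2/\bar\sigma^2\le M(\Theta+2\sqrt L/n)<Cr_n.
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{lower}}

{\it Step 1: Gaussian priors.} We have $\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$. Applying this to the eigenvalues of $\bm\Sigma_0^{-1/2}\bm\Sigma_1\bm\Sigma_0^{-1/2}$ gives
\begin{equation}\label{kl}
{\rm KL}\big(N(0,\bm\Sigma_1)\,\|\,N(0,\bm\Sigma_0)\big)\le\tfrac12\|\bm\Sigma_1-\bm\Sigma_0\|_F^2
\qquad\text{if }\bm\Sigma_0\succeq\bm I,\ \bm\Sigma_1\succeq\bm\Sigma_0/2.
\end{equation}
Set $\zeta=0$ and $\bm\theta=0$. Draw $g$ from a centered Gaussian law on $\cG_d$ with covariance kernel $\Phi$, and suppose that $\rho:=\E\Phi(\x,\x)\in(0,1/2]$. Let the disturbance be $N(0,1-\rho)$ under this mixture and $N(0,1)$ under the null. Given the input, the output is centered Gaussian in both cases. Its covariance matrices are $(1-\rho)\bm I+(\Phi(\x_t,\x_{t'}))_{t,t'}$ and $\bm I$. By \eqref{kl} and Pinsker's inequality, the total variation distance between the two joint laws is at most $\sqrt\Xi/2$, where
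\[
\Xi:=n\Var\,\Phi(\x,\x)+\sum_{t\ne t'}\E\Phi(\x_t,\x_{t'})^2.
\]
The variable $\|g\|^2$ is a Gaussian quadratic form with mean $\rho$. For $c_1\in(0,1)$, \eqref{cw} shows that $\|g\|^2\ge c_1\rho$ outside a set of prior probability $C\sqrt{c_1}$. Outside this set, $\cR\ge c_1\rho$. A test of level $\alpha$ with power $1-\alpha$ on $\{\cR\ge c_1\rho\}$ would therefore force
\[
1-\alpha-C\sqrt{c_1}\le\alpha+\sqrt\Xi/2.
\]
This is impossible if $c_1$ and $\Xi$ are below suitable constants.

\medskip
{\it Step 2: the prior of a profile.} Take an admissible profile with $\E V\ge\Theta/2$. Multiply it by $\eta\min(1,1/\Theta)$, where $\eta\le1/2$ is a small constant, and write the result as $V_\ell=s^\ell\sum_ip_{\ell i}^2$. With independent standard normal $\xi_{\ell ik}$, let
\[
g(\x):=\sum_{\ell=2}^d\sum_i\sum_{k=1}^{N_\ell}N_\ell^{-1/2}\xi_{\ell ik}\,p_{\ell i}(s)H_{\ell k}(\x)\in\cG_d.
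\]
Its covariance kernel is
\[
\Phi(\x,\y)=\sum_{\ell,i}p_{\ell i}(s(\x))\,p_{\ell i}(s(\y))\,Z_\ell(\x,\y),\qquad
Z_\ell(\x,\y):=\frac1{N_\ell}\sum_kH_{\ell k}(\x)H_{\ell k}(\y).
\]
The addition theorem and the Gegenbauer recursion \citep[Chapter 2]{ah12} give $Z_\ell(\x,\x)=s^\ell$, $Z_0=1$, $Z_1=\x^\top\y/L$, and
\[
(\ell+L-2)Z_{\ell+1}=(2\ell+L-2)Z_1Z_\ell-\ell\,s(\x)s(\y)Z_{\ell-1}.
\]
Thus $\Phi(\x,\x)=V(s)$. It follows that $n\Var\,\Phi(\x,\x)\le\eta^2$ and $\eta\min(1,\Theta)/2\le\rho\le\eta$.

Let $t\ne t'$. Even if the windows overlap, $\x_t^\top\x_{t'}$ is a sum of $L$ orthonormal monomials. Hence $\|Z_1(\x_t,\x_{t'})\|_2=L^{-1/2}$. By the recursion, H\"older's inequality, and \eqref{hyp}, we obtain inductively $\|Z_\ell(\x_t,\x_{t'})\|_4\le CL^{-\ell/2}$. By \eqref{hyp} and \eqref{norm}, $\|p_{\ell i}(s)\|_8^2\le C\E[s^\ell p_{\ell i}(s)^2]$. Therefore
\begin{equation}\label{off}
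\|\Phi(\x_t,\x_{t'})\|_2\le C\sum_\ell L^{-\ell/2}\E V_\ell\le C\eta/n.
\end{equation}
So $\Xi\le C\eta^2$, and Step 1 together with Theorem~\ref{extremal} proves the lower bound.

The upper bound on $\cR^*$ is Theorem~\ref{upper} for $n\ge n_0$. For $n<n_0$, it follows from $\cR^*\le1$ and $r_n\ge1/n_0$.\qed

\subsection{Proof of Theorem \ref{variants}}

As before, the upper bounds are trivial for $n<n_0$.

\medskip
{\it Conditional heteroscedasticity.} Under the enlarged null, the disturbances are conditionally independent and centered. Their conditional variances lie in $[\sigma^2,2\sigma^2]$, and their conditional fourth moments are at most $4B\sigma^4$. The conditional mean of $R^{(1)}_tR^{(2)}_{t'}$ still vanishes for distinct $t,t'\in I_3\cup I_4$, and the matrix $\bm M$ of $T_\ell$ has zero diagonal. Step 2 of the proof of Theorem~\ref{upper} therefore applies to the first rule in \eqref{test}, after enlarging $z$ and $n_0$. By Step 3 of that proof, this rule has power $1-\alpha$ under the first condition in \eqref{visible}. That condition holds if $\cR\ge CL^{d/2}/n$.

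For the lower bound, use the prior of the profile $V=V_d=\rho's^d$, where $\rho':=\eta\min(1,L^{d/2}/n)$ and $\eta\le2^{-d}$. Let the disturbance be $N(0,1)$. Compare this mixture with the null model with Gaussian $e(t)$, $\sigma=1$, and $\varsigma^2=1+\min(1,\rho's^d)$. The two conditional covariance matrices satisfy the conditions of \eqref{kl}. Off the diagonal, their difference is bounded by \eqref{off}. On the diagonal, it is at most $\rho's^d\bm1\{s>2\}$, and
\[
\E[s^{2d}\bm1\{s>2\}]\le\E[s^{2d}(s-1)^{2d}]\le CL^{-d}.
\]
The divergence is thus at most $C\eta^2$. The prior mean of $\|g\|^2$ is at least $\rho'$, and we conclude as in Step 1 of the proof of Theorem~\ref{lower}.

\medskip
{\it Distinct lags.} A product of distinct coordinates is harmonic. Hence $V_\ell=\|g_\ell\|^2s^\ell/\E s^\ell$ and $g_0=g_1=0$. Since $\E s^{\ell+1}=(1+2\ell/L)\E s^\ell$, we have ${\rm Cov}(V,s)\ge4\|g\|^2/L$. As $\Var\,s=2/L$, this gives $\Var\,V\ge8\|g\|^4/L$. Thus \eqref{visible} holds when $\cR\ge C\min(L^{d/2}/n,\sqrt{L/n})$.

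For the lower bound, give independent centered Gaussian coefficients of equal variance to the products of $d$ distinct coordinates, so that
\[
\Phi(\x,\y)=\rho\binom Ld^{-1}\sum_{|S|=d}\prod_{i\in S}x_iy_i,\qquad S\subset\{0,\ldots,L-1\}.
\]
At most a fraction $d^2/L$ of the pairs $(S,S')$ intersect, so $\Var\,\Phi(\x,\x)\le C\rho^2/L$. For $t>t'$, the products $\prod_{i\in S}X_1(t-i)X_1(t'-i)$ have second moment at most $3^d$, and they are orthogonal. Indeed, if $i$ is the smallest element of the symmetric difference of $S$ and $S'$, then $X_1(t-i)$ occurs to an odd power in the product of the two terms. Consequently,
\[
\Xi\le C\rho^2(n/L+n^2/L^d).
\]
Step 1 of the proof of Theorem~\ref{lower} now applies with $\rho=\eta\min(1,L^{d/2}/n,\sqrt{L/n})$ and $\eta$ small.\qed

\begin{thebibliography}{99}

\bibitem[Atkinson and Han(2012)]{ah12}
Atkinson, K. and Han, W. (2012). {\it Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Lecture Notes in Mathematics 2044. Springer.

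\bibitem[Carbery and Wright(2001)]{cw01}
Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. {\it Math. Res. Lett.}, 8:233--248.

\bibitem[Carpentier et~al.(2022)]{carpentier22}
Carpentier, A., Collier, O., Comminges, L., Tsybakov, A.~B., and Wang, Y. (2022). Estimation of the $\ell_2$-norm and testing in sparse linear regression with unknown variance. {\it Bernoulli}, 28. arXiv:2010.13679.

\bibitem[Dicker(2014)]{dicker14}
Dicker, L.~H. (2014). Variance estimation in high-dimensional linear models. {\it Biometrika}, 101:269--284.

\bibitem[Eichler(2008)]{eichler08}
Eichler, M. (2008). Testing nonparametric and semiparametric hypotheses in vector stationary processes. {\it J. Multivariate Anal.}, 99:968--1009.

\bibitem[Ghorbani et~al.(2021)]{gmmm21}
Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. {\it Ann. Statist.}, 49:1029--1054.

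\bibitem[Goto et~al.(2023)]{goto23}
Goto, Y., Zhang, X., Kedem, B., and Chen, S. (2023). Residual spectrum: Brain functional connectivity detection beyond coherence. arXiv:2305.19461.

\bibitem[Ingster and Sapatinas(2009)]{is09}
Ingster, Yu.~I. and Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. {\it Math. Methods Statist.}, 18:241--269.

\bibitem[Ingster et~al.(2010)]{itv10}
Ingster, Yu.~I., Tsybakov, A.~B., and Verzelen, N. (2010). Detection boundary in sparse regression. {\it Electron. J. Stat.}, 4:1476--1526.

\bibitem[Janson(1997)]{janson97}
Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Joshi et~al.(2025)]{joshi25}
Joshi, N., Koubbi, H., Misiakiewicz, T., and Srebro, N. (2025). Learning single-index models via harmonic decomposition. arXiv:2506.09887.

\bibitem[Kedem-Kimelfeld(1975)]{kedem75}
Kedem-Kimelfeld, B. (1975). Estimating the lags of lag processes. {\it J. Amer. Statist. Assoc.}, 70:603--605.

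\bibitem[Kong and Valiant(2018)]{kv18}
Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

\bibitem[Lee and Schetzen(1965)]{ls65}
Lee, Y.~W. and Schetzen, M. (1965). Measurement of the Wiener kernels of a non-linear system by cross-correlation. {\it Internat. J. Control}, 2:237--254.

\bibitem[Wiener(1958)]{wiener58}
Wiener, N. (1958). {\it Nonlinear Problems in Random Theory}. MIT Press.

\bibitem[Zhang and Kedem(2021)]{zk21}
Zhang, X. and Kedem, B. (2021). Extended residual coherence with a financial application. {\it Statistics in Transition New Series}, 22(2):1--14.

\end{thebibliography}

\end{document}
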